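\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ens}{\mathcal{C}}
\newcommand{\sol}{\mathcal{C}^{\star}}
\newcommand{\blue}{\textsf{blue}}
\newcommand{\red}{\textsf{red}}
\newcommand{\MTES}{\textsc{MTES}}
\newcommand{\MMTES}{\textsc{MmaxTES}}
\newcommand{\Fill}{\texttt{Fill}}

\title{On Computing Optimal Tree Ensembles\\ Without Witnesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree ensembles classify data by a majority vote of decision trees.
Komusiewicz, Kunz, Sommer, and Sorge showed that an ensemble with at most $S$
cuts that fits given training data can be found in
$(4\delta DS)^S\cdot\mathrm{poly}$ time, where $D$ bounds the domain sizes and
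$\delta$ bounds the Hamming distance between examples of different classes.
They proved a similar bound for the case that each tree has its own size
limit. We give a simpler proof of both results. We write a decision tree as a
table with one row per cut and let the algorithm fill in blank rows. This
requires neither witnesses nor refinements of trees. Correctness follows by
looking at the first row in which the current table and a solution treat a
misclassified example differently. The constant $4$ improves to $3$ along the
way.
\end{abstract}

\section{Introduction}

Random forests~\cite{Breiman} and other tree ensembles are usually trained by
heuristics. Finding a smallest model that fits the training data is NP-hard
even for a single tree~\cite{HR,OS}, so exact algorithms have to exploit
properties of the input. Two useful parameters are the largest domain size~$D$
and the largest number~$\delta$ of features in which two examples of different
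classes disagree. Ordyniak and Szeider~\cite{OS} showed that finding a decision
tree of size at most~$s$ is fixed-parameter tractable for $s+\delta+D$, and
Eiben et al.~\cite{EOPS} showed that $s+\delta$ suffices.

We consider the two corresponding problems for ensembles of $\ell$ trees. In
\textsc{Minimum Tree Ensemble Size} (\MTES) the trees may have $S$ cuts in
total, and in \textsc{Minimax Tree Ensemble Size} (\MMTES) they may have $s$
cuts each. For $n$ examples with $d$ features, Komusiewicz, Kunz, Sommer, and
Sorge~\cite[Theorem~4.1]{KKSS} solve these problems in
\[
 \Oh\bigl((4\delta DS)^S\cdot S\ell dn\bigr)
 \quad\text{and}\quad
 \Oh\bigl(2^\ell\cdot(\delta D\ell s)^{s\ell}\cdot s\ell^2dn\bigr)
\]
time, respectively. Their algorithm attaches an example, the \emph{witness}, to
every leaf. It refines trees by inserting roots and subdividing edges, subject
to the condition that no witness changes its leaf. The correctness proof
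replaces witnesses in a solution and reorders the refinements that lead to it,
using an exchange lemma with four cases. Later treatments also annotate their
trees with examples. Ordyniak, Paesani, Rychlicki, and Szeider~\cite{OPRS} turn
the method into a framework for models with a suitable extension property.
Staus, Komusiewicz, Sommer, and Sorge~\cite{Witty} characterize refinements of
witness trees structurally and obtain the better bound
$\Oh((\delta D\log s)^s\cdot sn)$ for a single tree.

We prove both bounds for ensembles, in slightly stronger form, without
witnesses (Theorem~\ref{thm:main}). A single example, fixed once and for all,
gives every cut a default side. A tree can then be written as a table of
instructions, and any subset of these instructions is again a valid table. A
partial solution is now simply a solution with some rows erased. If it
misclassifies an example, then this example must trigger one of the erased
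rows, and there are few possibilities for the first such row. Since the rows
have fixed positions, nothing needs to be reordered, and the solution that we
compare against never changes. The only fact about trees that we use is that
they can be grown by splitting leaves (Lemma~\ref{lem:tables}).

Several ingredients come from earlier work. The outer scheme, in which a
misclassified example determines the candidates for one more cut, is that of
Komusiewicz et al.~\cite{KKSS}. In our setting it comes close to the textbook
search tree for \textsc{Hitting Set} with small sets~\cite{Cygan}. Comparing
all examples with one fixed assignment is an idea of Ordyniak and
Szeider~\cite{OS}, who use it to find candidate features. Reading a classifier
as a default with nested exceptions is familiar from ripple-down
rules~\cite{CJ}. Our contribution is the search over partially blank tables and
its analysis.

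\section{Preliminaries}

A \emph{training data set} $(E,\lambda)$ consists of $n$ \emph{examples}
$E\subseteq\mathbb{R}^d$ and their \emph{classes}
$\lambda\colon E\to\{\blue,\red\}$. The examples take at most $D$ values in
each dimension, and two examples of different classes differ in at most
$\delta$ dimensions.

A \emph{cut} $(i,h)$ has the two \emph{sides} $\{x\mid x[i]\le h\}$ and
$\{x\mid x[i]>h\}$. A \emph{decision tree} is a rooted binary tree in which
each leaf has a class and each inner node has a cut and one child for each side
of this cut. An example walks down from the root according to the sides that
contain it and receives the class of the leaf that it reaches. The \emph{size}
of a tree counts its inner nodes. An \emph{ensemble} is a list of trees, with
repetitions allowed. It \emph{classifies} $(E,\lambda)$ if its majority vote on
every $e\in E$ is $\lambda(e)$, where a tie counts as \blue.

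\begin{quote}
\textsc{Minimum Tree Ensemble Size} (\MTES)\\
\emph{Instance:} Training data $(E,\lambda)$ and integers $\ell\ge1$ and $S$.\\
\emph{Question:} Does some ensemble of exactly $\ell$ trees whose sizes sum to
at most $S$ classify $(E,\lambda)$?
\end{quote}
In \MMTES, the bound $S$ on the sum is replaced by a bound $s$ on the size of
each tree. We assume that both classes occur and that the size bound is
positive, since the other instances are trivial.

We only use cuts $(i,h)$ in which $h$ is the value of some example in
dimension~$i$. This is no restriction: any other threshold can be rounded down
to such a value, unless all examples lie above it, in which case its node can
be replaced by the corresponding subtree. Let $\Delta(x,y)$ be the set of cuts
that have $x$ and $y$ on different sides. Then $|\Delta(x,y)|\le\delta D$
whenever $x$ and $y$ are examples of different classes.

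\section{The Split-Table Algorithm}

This section contains the entire proof of our result.

\begin{theorem}\label{thm:main}
There are algorithms that solve \MTES\ in
$\Oh((3\delta DS)^S\cdot S\ell dn)$ time and \MMTES\ in
$\Oh(2^\ell\cdot(\delta D\ell s)^{s\ell}\cdot s\ell dn)$ time, and that output
a solution if one exists.
\end{theorem}

The idea is that every example behaves like a fixed reference example on all
but a few cuts. Fix a \red\ example $r$ and a \blue\ example $b$, and put
\[
 Z:=\Delta(r,b)\qquad\text{and}\qquad
 X(e):=\Delta(r,e)\setminus Z\quad\text{for }e\in E.
\]
A cut in $X(e)$ separates $e$ from both $r$ and $b$, and one of these two has a
class other than $\lambda(e)$. Hence,
\begin{equation}\label{eq:few}
 |Z|\le\delta D\qquad\text{and}\qquad|X(e)|\le\delta D
 \quad\text{for all }e\in E.
\end{equation}
We will guess at the start where a solution uses cuts from $Z$. Each further
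cut will be found in the set $X(e)$ of a misclassified example~$e$.

Formally, a \emph{split table}, or \emph{table}, of \emph{length} $k$ consists
of a \emph{default class} and rows $1,\dots,k$. Row $v$ is either \emph{blank}
or a triple $(p,c,\sigma)$ of a \emph{source} $p\in\{0,\dots,v-1\}$, a cut~$c$,
and a class~$\sigma$. An example $e$ starts in \emph{cell}~$0$ with the default
class and reads the rows in order, using the following rule.
\begin{quote}
Row $v$ with entry $(p,c,\sigma)$ \emph{fires} if $e$ is currently in cell $p$
and $c\in\Delta(r,e)$. In this case, $e$ moves to cell $v$ and takes
class~$\sigma$.
\end{quote}
Blank rows never fire, and rows that do not fire have no effect. The table
assigns to $e$ the class that $e$ holds at the end. A table is \emph{sorted} if
the sources of its nonblank rows form a nondecreasing sequence. We call a table
and a tree \emph{equivalent} if they assign the same class to each example.

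\begin{lemma}\label{lem:tables}
Every table of length $k$ is equivalent to a decision tree of size at most~$k$.
Every decision tree of size at most $k$ is equivalent to a sorted table of
length~$k$.
\end{lemma}

\begin{proof}
A table describes how to grow a tree whose leaves are named by cells. Start
with one leaf, which has name $0$ and the default class. Row $v$ with entry
$(p,c,\sigma)$ splits the leaf named $p$, if there is one, by the cut~$c$. The
child on $r$'s side of $c$ takes over the name $p$ and the class of the old
leaf. The other child gets name $v$ and class~$\sigma$. By induction, after
each row the cell and the class of an example are the name and the class of its
leaf. This proves the first statement.

For the second, let $T$ be a decision tree. Give each inner node of $T$ the
class of its child on $r$'s side, working upwards, and take the class of the
root as the default. Then $T$ can be grown from its root by splits as above,
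with one row per inner node. Among the current leaves that still have to be
split, always take the one with the smallest name. Splitting $p$ only produces
leaves named $p$ and $v>p$, so the sources never decrease. Leave any remaining
rows blank.
\end{proof}

We may thus search for an ensemble of tables. Its \emph{format} is the list of
the lengths and default classes of its tables. A \emph{seed} is an ensemble of
sorted tables in which every nonblank row has its cut in~$Z$. The algorithm
tries the following formats.
\begin{itemize}
\item For \MMTES, all $\ell$ lengths are $s$. This gives $2^\ell$ formats.
\item For \MTES, the $\ell$ lengths sum to exactly $S$. As the order of the
tables does not affect the vote, $3^S\ell$ formats suffice. Indeed, each of the
$S$ rows either continues the current table or opens a new one with default
\blue\ or \red, and we discard choices that open more than $\ell$ tables. The
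remaining tables have length~$0$, and there are at most $\ell$ choices for how
many of them are \blue.
\end{itemize}
For each format and each seed of that format, it calls the function \Fill\ in
Algorithm~\ref{alg:fill}. If some call returns an ensemble, then it converts
the tables into trees as in Lemma~\ref{lem:tables} and outputs them. Otherwise,
it reports that there is no solution.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{The function $\Fill(\ens)$.}\label{alg:fill}
\KwIn{An ensemble $\ens$ of tables.}
\KwOut{An ensemble of the same format that classifies $(E,\lambda)$,
or~$\bot$.}
\BlankLine
\lIf{$\ens$ classifies $(E,\lambda)$}{\Return $\ens$}
$e\gets$ an example on which the majority vote of $\ens$ is wrong\;
\ForEach{blank row $v$ of a table in $\ens$, cut $c\in X(e)$, and class
$\sigma$}{
  $p\gets$ the cell of $e$ in this table just before row $v$\;
  $\ens'\gets\ens$ with $(p,c,\sigma)$ written into this row\;
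  \lIf{$\Fill(\ens')$ returns an ensemble}{\Return this ensemble}
}
\Return $\bot$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Running time.}
Fix a format, let $N$ be its total number of rows, and put $m:=\delta D$.
By~\eqref{eq:few}, a call with $a\ge1$ blank rows makes at most $2ma$ recursive
calls, each with $a-1$ blank rows. Since $2ma\ge2$, a seed with $a$ blank rows
causes at most $2\cdot a!\,(2m)^a$ calls in total.

Group the seeds by the multiset $M$ of their sources, regarding cells of
different tables as different. A table has as many possible sources as rows, so
$M$ is a multiset over an $N$-element set. Let $z=|M|$. A seed in the group of
$M$ is determined by the positions, cuts, and classes of its $z$ nonblank rows,
because sortedness dictates which source goes into which row. The group
therefore causes at most
\[
 \binom Nz(2m)^z\cdot2\,(N-z)!\,(2m)^{N-z}=\frac{2\,N!\,(2m)^N}{z!}
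\]
calls. As $5^z/z!\le27$ for all $z$, we have
\[
 \sum_M\frac1{|M|!}\le27\sum_M5^{-|M|}
 \le27\Bigl(1+\frac15+\frac1{25}+\cdots\Bigr)^N=27\Bigl(\frac54\Bigr)^N.
\]
Thus there are at most $54\,N!\,(2.5m)^N$ calls for this format. By Stirling's
formula this is $\Oh((mN)^N)$, since $2.5$ is smaller than Euler's number.

The seeds can be listed row by row in $\Oh(N)$ time each. A call takes
$\Oh(Nn)$ time if the tables of length $0$ are represented by two vote
counters. Computing $Z$ and all sets $X(e)$ beforehand takes $\Oh(Ddn)$ time.
One format hence needs $\Oh((\delta DN)^N\cdot Ndn)$ time. Taking $3^S\ell$
formats with $N=S$, or $2^\ell$ formats with $N=s\ell$, gives the stated
bounds.

\emph{Correctness.}
By Lemma~\ref{lem:tables}, any ensemble that the algorithm outputs is a
solution. Conversely, if there is a solution, then by the same lemma some
ensemble $\sol$ of sorted tables in one of our formats classifies
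$(E,\lambda)$. Call $\ens$ a \emph{fragment} if it arises from $\sol$ by
blanking some rows whose cuts are not in~$Z$. Blanking all such rows gives a
fragment that is a seed. It thus suffices to show that \Fill\ returns an
ensemble on every fragment~$\ens$. We use induction on the number of blank
rows.

If $\ens$ classifies $(E,\lambda)$, we are done. Otherwise, $\ens$ and $\sol$
disagree on the chosen example~$e$. They have the same default classes, so in
some table there is a row that fires for $e$ in exactly one of $\ens$
and~$\sol$. Let $v$ be the first such row of this table. Just before row $v$,
the example $e$ is in the same cell $p$ in both. The two versions of row $v$
must therefore differ, so it is blank in $\ens$ and fires in~$\sol$. Hence its
entry in $\sol$ is $(p,c,\sigma)$ for some $c\in\Delta(r,e)$ and some
class~$\sigma$. As the row was blanked, $c\notin Z$, and so $c\in X(e)$. Unless
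it succeeds earlier, the loop writes exactly this entry into row~$v$. The
result is a fragment with fewer blank rows, on which \Fill\ succeeds by
induction.
\end{proof}

The example $b$, the seeds, and sortedness are needed only because $\delta$
refers to pairs of \emph{different} classes.\footnote{This distinction also
matters for witness trees. The count in~\cite{KKSS} uses that a misclassified
example and the witness of its leaf have different classes. This can fail for
an initial witness, which may itself be misclassified, and then only the bound
$2\delta$ is immediate. Theorem~\ref{thm:main} confirms the running times as
they are stated there.} If $\delta$ is taken over all pairs of examples, then
\eqref{eq:few} also holds with $Z:=\emptyset$. The only seed of a format is
then entirely blank, and the whole count is $2\cdot N!\,(2\delta D)^N$.

\section{Extensions}

Suppose that up to $t$ examples may be misclassified. The modification that
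Komusiewicz et al.~\cite{KKSS} use for this setting works for tables as well.

\begin{proposition}
If $t$ errors are allowed, then Theorem~\ref{thm:main} holds with $\delta D$
replaced by $(t+1)\delta D$.
\end{proposition}

\begin{proof}
Let \Fill\ return $\ens$ if it makes at most $t$ errors. Otherwise, choose
$t+1$ misclassified examples and run the loop for each of them. The ensemble
$\sol$ is right on one of these examples, and the correctness argument applies
to that example. The running-time analysis applies with $m:=(t+1)\delta D$.
\end{proof}

\section{Outlook}

The factor $N!$ in our analysis comes from choosing the row to fill next. For a
single tree, Staus et al.~\cite{Witty} reduce the corresponding factor to
$(\log s)^s$, and we do not recover their bound. It would be interesting to
know whether tables allow such a saving for ensembles. Our algorithm also tries
all thresholds in the relevant dimensions. It therefore does not address the
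question from~\cite{KKSS} of whether \MTES\ is fixed-parameter tractable for
$\delta+S$ alone.

\end{document}
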